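# A Short Proof That Budget-Limited Coreness Maximization Is Inapproximable

Claude

*Autonomous unpublished manuscript*

## Abstract

The Budget Limited Coreness Maximization (BLCM) problem asks for at most $b$ new edges that raise the total coreness of a graph as much as possible. The paper that introduced it states that BLCM is NP-hard and, unless P = NP, cannot be approximated within $1-1/e+\epsilon$. Its argument uses two constructions and Feige's inapproximability theorem for Maximum Coverage. We obtain both statements from one elementary reduction from Vertex Cover. The constructed graph is a complete bipartite graph with an independent set attached, and the only result we quote is the NP-completeness of Vertex Cover. The reduction shows that it is NP-complete to decide whether any positive gain is possible. Hence, unless P = NP, no polynomial-time algorithm achieves any positive approximation ratio on general graphs.

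## Keywords

$k$-core, Coreness, Edge Insertion, Vertex Cover, Hardness of Approximation

## 1 Introduction

The coreness of a vertex is a common measure of how firmly a user is engaged in a social network. Inserting edges can raise it, and one insertion may lift many vertices at once. The **Budget Limited Coreness Maximization problem** (BLCM), introduced in [1], asks how to spend a budget of $b$ edges so that the sum of all increases is largest. It differs from $k$-core maximization [3, 9], which counts only the vertices that reach one prescribed level $k$.

The main hardness result of [1] (Theorems 2.1 and 2.2 there) is that BLCM is NP-hard and admits no polynomial-time $(1-1/e+\epsilon)$-approximation unless P = NP. The only proof we know is the one in [1], which adapts a reduction of Zhou et al. [9]. It encodes Maximum Coverage with a cycle for each set, a vertex for each element and a supporting clique. It must then argue that a good solution inserts only the intended edges. For the approximation bound, it enlarges the construction, converts ratios between the two problems, and invokes Feige's theorem [4], which rests on the PCP theorem.

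This paper avoids those steps by making the gain all or nothing. We construct a graph in which every vertex has the same coreness $d$. A small vertex cover yields $b$ or fewer edges that lift an entire $K_{d,d}$ into the $(d+1)$-core. If there is no small cover, that core stays empty after any $b$ insertions, as a four-step peeling shows. Since the optimum is then zero, there are no gains to compare and no ratios to convert.

We prove that: 1) it is NP-complete to decide whether a positive gain is possible; 2) unless P = NP, no positive ratio is achievable in polynomial time; 3) unless P = NP, for each fixed $0<\epsilon<1$ the ratio $1/n^{1-\epsilon}$ is not achievable in polynomial time even on $n$-vertex instances with positive optimum. The first two statements contain the main result of [1]. The third is a supplement and is not needed for them.

## 2 Problem Definition and Hardness Analysis

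### 2.1 Problem Definition

Graphs are finite, simple and undirected. The **$k$-core** of a graph $G$ is its largest subgraph in which every vertex has degree at least $k$. It may be empty. The **coreness** $core(v,G)$ is the largest $k$ for which $v$ lies in the $k$-core. Repeatedly deleting vertices of degree less than $k$ produces the $k$-core, so coreness is computable in polynomial time.

For a set $D$ of non-edges of $G$, write $G+D$ for the graph with $D$ inserted. The **coreness gain** is

$$g(D,G)=\sum_{v\in V(G)}\big(core(v,G+D)-core(v,G)\big).$$

Every term is nonnegative, since inserting edges cannot shrink a core.

**Problem Statement.** The input of BLCM is a graph $G$ and an integer $b\ge 1$. A set $D$ of non-edges is *feasible* if $|D|\le b$, and the task is to find a feasible $D$ of maximum gain. We denote this maximum by $OPT$. An algorithm has *ratio* $\rho$ if it always returns a feasible $D$ with $g(D,G)\ge\rho\cdot OPT$.

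### 2.2 Hardness Analysis

**Theorem 2.1.** *Deciding whether $OPT>0$ is NP-complete, even when all vertices of $G$ have the same coreness. In particular, BLCM is NP-hard.*

The reduction is from Vertex Cover, and the full proof is in Appendix A.

**Theorem 2.2.** *Unless P = NP, no polynomial-time algorithm for BLCM has a positive ratio $\rho$, even if $\rho$ may depend on the instance. In particular, none has ratio $1-1/e+\epsilon$ for any $\epsilon>0$.*

*Proof.* The output $D$ of such an algorithm satisfies $\rho\cdot OPT\le g(D,G)\le OPT$. Thus $g(D,G)>0$ exactly when $OPT>0$. Computing $g(D,G)$ would therefore decide the problem of Theorem 2.1 in polynomial time. □

The last sentence of Theorem 2.2 is the statement called APX-hardness in [1]. The next theorem shows that strong inapproximability persists when instances of optimum zero are excluded.

**Theorem 2.3.** *Fix $0<\epsilon<1$. Unless P = NP, no polynomial-time algorithm for BLCM has ratio $1/n^{1-\epsilon}$, where $n=|V(G)|$, even on instances with $OPT>0$.*

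The proof, also in Appendix A, enlarges one parameter of the same construction and adds an isolated vertex.

## 3 Conclusions

One reduction from Vertex Cover gives both the NP-hardness and the inapproximability of BLCM, without PCP-based results. It also strengthens the bound $1-1/e+\epsilon$ to every positive ratio. As in [1], the coreness in the constructed graphs grows with the input, so the argument makes no claim about graphs of bounded coreness.

## A Proofs of Theorems

We use the following result of Karp [6]: given a graph $F$ and an integer $b$, it is NP-complete to decide whether $F$ has a *vertex cover* of size at most $b$, that is, a set of at most $b$ vertices meeting every edge. Discarding trivial instances, we assume that $F$ has an edge and that $1\le b\le|V(F)|$.

**Construction.** Let $H$ be the disjoint union of $F$ and a copy $F'$. Write $v'$ for the copy of $v$, and put $U=V(H)$. Let $s=2b$. For each edge $e$ of $H$, take two blocks $L_e$ and $R_e$ of $s$ new vertices each. Set

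$$L=\bigcup_e L_e,\qquad R=\bigcup_e R_e,\qquad d=|L|=|R|=s\,|E(H)|.$$

The graph $G$ has vertex set $U\cup L\cup R$ and only the following edges:

- Every vertex of $L$ is joined to every vertex of $R$.
- For each $u\in U$ and $e\in E(H)$, the vertex $u$ is joined to all of $L_e$ if $u$ is an end of $e$, and to all of $R_e$ otherwise.

Thus $U$ is independent in $G$. Each $u\in U$ is joined to one block per edge of $H$, so it has degree exactly $d$. The BLCM instance is $(G,b)$, and it is built in polynomial time.

**Lemma A.1.** *Let $D$ be feasible, and let $T$ be the set of endpoints of its edges. If some edge $e$ of $H$ has no end in $T$, then the $(d+1)$-core of $G+D$ is empty.*

**Proof of Lemma A.1:** Let $C$ be the vertex set of that core, so a vertex with at most $d$ neighbors in $C$ is not in $C$. Vertices outside $T$ have the same neighbors in $G+D$ as in $G$. Put

$$X=(L\setminus L_e)\cup T,\qquad\text{so that}\qquad |X|\le d-s+2b\le d .$$

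1. A vertex of $U\setminus T$ has only $d$ neighbors, so it is not in $C$. This applies to both ends of $e$.
2. The neighbors of a vertex of $L_e\setminus T$ are the $d$ vertices of $R$ and the two ends of $e$. By step 1, this vertex is not in $C$ either. Hence $C\subseteq R\cup X$.
3. Two vertices of $R$ can be adjacent only through an edge of $D$, and then both lie in $T\subseteq X$. So for a vertex of $R$, all of its neighbors in $C$ lie in $X$. Since $|X|\le d$, it is not in $C$. Hence $C\subseteq X$.
4. Now $|C|\le d$, so no vertex has $d+1$ neighbors in $C$. Hence $C$ is empty. □

**Proof of Theorem 2.1:** The problem is in NP, with $D$ as the certificate.

The graph $G$ has minimum degree $d$, and its $(d+1)$-core is empty by Lemma A.1 with $D=\emptyset$. So every vertex of $G$ has coreness $d$. Consequently, $g(D,G)>0$ if and only if the $(d+1)$-core of $G+D$ is nonempty. We show that this happens for some feasible $D$ if and only if $F$ has a vertex cover of size at most $b$.

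Suppose $S$ is such a cover, and let $S'$ be its copy. Both are nonempty. Insert the feasible set $D=\{(v,v'):v\in S\}$, and consider the subgraph induced by $L\cup R\cup S\cup S'$.

- A vertex of $S\cup S'$ has its $d$ old neighbors and one new neighbor.
- A vertex of $L_e$ is adjacent to all of $R$ and to an end of $e$ in $S\cup S'$.
- A vertex of $R_e$ is adjacent to all of $L$ and to the vertices of $S\cup S'$ in the copy of $F$ that does not contain $e$.

All these degrees are at least $d+1$, so $g(D,G)\ge 2d>0$.

Conversely, suppose a feasible $D$ has positive gain. By Lemma A.1, its endpoints in $U$ form a vertex cover of $H$. There are at most $2b$ of them, so one of $F$ and $F'$ is covered by at most $b$ vertices. □

**Proof of Theorem 2.3:** Apart from the size of $G$, the arguments above use only $s\ge 2b$. Take $s=(|U|+2b)^{\lceil 1/\epsilon\rceil}$, which is polynomial for fixed $\epsilon$. Let $G^+$ be $G$ with one isolated vertex $w$ added, so $G^+$ has $n=2d+|U|+1$ vertices. Since $d\ge s\ge|U|+1$, we have $2d\ge n/2$. Since $n>s\ge(2b)^{1/\epsilon}$, we have $n^\epsilon>2b$. Any edge inserted at $w$ raises its coreness, so $(G^+,b)$ always has $OPT>0$.

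If $F$ has a vertex cover of size at most $b$, then $OPT\ge 2d\ge n/2$. An algorithm with ratio $1/n^{1-\epsilon}$ then achieves gain at least $n^\epsilon/2>b$.

If $F$ has no such cover, let $D$ be feasible for $G^+$. The vertex $w$ has degree at most $b\le d$ in $G^++D$, so it is outside the $(d+1)$-core. That core is therefore the $(d+1)$-core of $G+D_0$, where $D_0$ consists of the edges of $D$ that avoid $w$. It is empty by the proof of Theorem 2.1. So only $w$ gains coreness, and $g(D,G^+)\le b$.

Comparing the algorithm's gain with $b$ thus decides Vertex Cover. □

## B Related Work

The $k$-core is due to Seidman [8]. Bhawalkar et al. [2] studied enlarging it by anchoring vertices and proved strong inapproximability by a reduction from Set Cover. The idea of letting one uncovered element unravel a large structure appears in their work, and we borrow it. Their objective concerns a single core, whereas a reduction to BLCM must control the gain of every vertex at every level.

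Loewner [7] showed that lifting a prescribed vertex into the $k$-core with few inserted edges is NP-complete when $k$ is part of the input. Chitnis and Talmon [3] introduced the problem of maximizing the $k$-core by edge insertion and proved it NP-hard for $k=3$. Fomin et al. [5] gave algorithms for that problem on sparse graph classes.

The closest earlier proofs are the $(1-1/e+\epsilon)$ bound of Zhou et al. [9] for $k$-core maximization and its adaptation to BLCM in [1]. From them we keep the device of selecting a set by joining two vertices that each lack one neighbor. Replacing an element by a block of copies is also a standard tool in reductions. The ingredient we have not found in earlier work is the pair of blocks $L_e,R_e$ inside one complete bipartite graph. It gives all vertices the same coreness without a supporting clique, and it lets one uncovered edge empty the whole next core.
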